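\documentclass[3p,authoryear]{elsarticle}
\usepackage{amssymb,amsmath}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\def\r{\mathbb R}
\def\epf{\hfill$\blacksquare$}
\def\on{\theta^{\mathrm{on}}}
\def\off{\theta^{\mathrm{off}}}
\def\be{\begin{equation}}
\def\ee{\end{equation}}
\newcommand{\dfb}{\stackrel{\Delta}{=}}

\begin{document}

\begin{frontmatter}
\title{Truth Seeking under Bounded Confidence:\\ Hardness of Prediction with One Truth and Loss of Convergence with Two}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
In the Hegselmann--Krause model with truth seekers, each agent averages the opinions close to its own and then moves towards the truth by a fraction called its awareness level. The theory of recurrent averaging inequalities shows that all opinions converge, and Proskurnikov, Calafiore and Cao asked for an explicit relation between the terminal opinions and the initial ones. We show that no efficiently computable relation exists unless $\mathrm P=\mathrm{PSPACE}$. For scalar opinions, a common confidence bound and individual awareness levels given in binary, it is PSPACE-hard to decide whether the whole group finds the truth. The hard instances have exponentially small awareness levels. Conversely, we compute the terminal opinions in time polynomial in the input length and in the reciprocal of the least positive level. If the agents are attracted by two different truths, convergence itself can fail, on an open set of data, and deciding whether it holds is PSPACE-hard. The same is true for equal awareness levels and individual truths, that is, for the Friedkin--Johnsen model with bounded confidence. The negative results come from one construction, in which opinions on a line form a chain of relays that executes an arbitrary space-bounded computation.
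\end{abstract}

\begin{keyword}
Opinion dynamics, bounded confidence, consensus, computational complexity
\end{keyword}
\end{frontmatter}

\section{Introduction}

Iterative averaging is the basic mechanism of many models of opinion formation. In the bounded confidence model of \citet{Krause2000} and \citet{HK2002}, the opinions themselves determine who averages with whom: an agent listens only to those whose opinions are close to its own. Surveys of this \emph{HK model} and its variants are given by \citet{PT2018} and \citet{Bernardo2024}.

To study how a community with only some informed members can find the truth, \citet{HK2006} added an external attraction to the model. After the confidence bound is scaled to $1$, the opinions $x_1,\ldots,x_n\in\r$ obey
\be\label{eq.model}
x_i(k+1)=(1-a_i)\,m_i(x(k))+a_it_i,\qquad k=0,1,\ldots,
\ee
where
\[
m_i(x)\dfb\frac1{|\mathcal N_i(x)|}\sum_{j\in\mathcal N_i(x)}x_j,\qquad \mathcal N_i(x)\dfb\{j:|x_j-x_i|<1\}.
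\]
The number $a_i\in[0,1]$ is the \emph{awareness level} of agent $i$, who is a \emph{truth seeker} if $a_i>0$ and \emph{ignorant} otherwise. The original model has one truth, $t_1=\ldots=t_n=t$. With individual values $t_i$, equation~\eqref{eq.model} is the model of \citet{FJ1990} on a bounded confidence network, and the $t_i$ are usually called prejudices.

\subsection{What averaging inequalities leave undecided}

For one truth, \citet{KR2011} proved that all truth seekers converge to $t$, and \citet{Chazelle2011} established convergence of the ignorant agents as well. \citet{PCC2020} obtained a short proof by observing that the distances $|x_i(k)-t|$ satisfy a \emph{recurrent averaging inequality} (RAI). They characterized the agents who find the truth through the graph of persistent interactions. That graph is known only once the whole trajectory is known, and in their Section~5.2 they posed the problem of relating the terminal opinions to the initial ones explicitly. In their conclusions they also proposed to extend RAI theory to dynamics whose local maps have no common fixed point. The model~\eqref{eq.model} with two truths is a simple system of this kind.

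Known results suggest that~\eqref{eq.model} should behave simply. Without truth seekers, the opinions freeze in $O(n^3)$ steps \citep{BBCN2013}. If every $a_i$ is $0$ or $1$, they converge for any number of truths \citep{CW2017}. The recent examples of nonconvergent HK dynamics in \citet{ET2026}, \citet{HOW2026} and \citet{PZ2026} use unequal confidence or influence bounds, so that their interaction graphs are directed. Directed interactions also underlie the computational universality of general influence systems \citep{Chazelle2015} and the PSPACE-completeness of convergence for majority dynamics \citep{CLPT2020}. In~\eqref{eq.model}, the graph is undirected and is determined by points on a line. We are not aware of an earlier hardness result or nonconvergent example for this model.

\subsection{Contribution and paper organization}

We show that the model~\eqref{eq.model} can carry out arbitrary space-bounded computations. With one truth and individual awareness levels written in binary, deciding consensus is PSPACE-hard. This answers the question of \citet{PCC2020} in the negative, if an explicit relation is understood as one that can be evaluated in polynomial time and $\mathrm P\ne\mathrm{PSPACE}$. The difficulty is due to weak awareness: prediction takes polynomial time when the positive levels are at least inverse polynomial in the input length. With two truths, solutions can oscillate forever, and deciding convergence is PSPACE-hard.

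Three ingredients of the construction have precedents. Heavy clusters moved slowly by light agents were used by \citet{WH2015} to bound the freezing time from below. Banks of relays that remember an extremum of their input go back to \citet{Preisach1935}. Computation with piecewise constant velocities was studied by \citet{AMP1995}. The main new element is a relay made of four groups of agents, whose thresholds and whose effects on two neighboring clusters can be prescribed separately. In particular, making a contact can push the clusters apart, although all interactions are attractive.

Section~\ref{sec.prelim} fixes the notation, and Section~\ref{sec.classic} recalls the known facts that we use. The new results are stated in Section~\ref{sec.main}. Section~\ref{sec.constr} describes the construction, Section~\ref{sec.proofs} gives the proofs, and Section~\ref{sec.concl} lists some open questions.

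\section{Preliminaries and notation}\label{sec.prelim}

We write $[m:n]$ for $\{m,\ldots,n\}$. Agent $i$ \emph{sees} agent $j$ if $j\in\mathcal N_i(x)$. This symmetric relation defines the \emph{interaction graph}. We call $m_i(x)$ the \emph{local mean} of agent $i$.

An \emph{instance} of~\eqref{eq.model} is the list of rational numbers $a_i,t_i,x_i(0)$, $i\in[1:n]$, written in binary. Every agent is listed separately. Hardness refers to polynomial-time many-one reductions. We use the facts that PSPACE is closed under complement and that validity of quantified Boolean formulas is PSPACE-complete \citep{SM1973}.

\section{Known properties of the model}\label{sec.classic}

Local means preserve order: $x_i\le x_j$ implies $m_i(x)\le m_j(x)$ \citep{Krause2000}. If the only truth is $t=0$, then $\max\{0,x_1(k),\ldots,x_n(k)\}$ does not increase. The same holds for any set of agents while it has no outside neighbors. We also need the following part of Theorem~6 in \citet{PCC2020}.

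\begin{theorem}\label{thm.known}
Let $t_i=t$ for all $i$, and let at least one agent be a truth seeker. Then all limits $\bar x_i=\lim_{k\to\infty}x_i(k)$ exist, $\bar x_i=t$ for every truth seeker, and any two limits either coincide or differ by at least $1$.
\end{theorem}

\section{New results: prediction and convergence}\label{sec.main}

\subsection{One truth: the terminal opinions}

\begin{theorem}\label{thm.one}
Given an instance of~\eqref{eq.model} with $t_1=\ldots=t_n=0$, it is PSPACE-hard to decide whether all opinions converge to $0$. This remains true for instances in which all ignorant agents have the same initial opinion $x_*>0$, and their terminal opinion is either $0$ or at least $0.99\,x_*$.
\end{theorem}

Thus even a rough approximation of the terminal opinions is hard. Unless $\mathrm{NP}=\mathrm{PSPACE}$, neither consensus nor its failure can always be certified by a proof that is checkable in polynomial time.

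The instances in Theorem~\ref{thm.one} have exponentially small awareness levels and exponentially large initial opinions. The next result shows that large initial opinions alone do not make the problem hard.

\begin{theorem}\label{thm.upper}
Let $t_i=t$ for all $i$, and let at least one agent be a truth seeker. Denote the least positive awareness level by $a$ and put $R_0\dfb\max_i|x_i(0)-t|$. After
\[
O\left(\frac{n^3+n\log(2+R_0)}{a}\right)
\]
steps, every agent either is at distance less than $1$ from $t$ and converges to $t$, or is at distance at least $1$ from $t$ and never moves again. The terminal opinions can be computed exactly in time polynomial in $1/a$ and the length of the instance.
\end{theorem}

For comparison, \citet[Theorem~2.2]{Chazelle2011} gives a bound of $n^{O(n)}$ steps for $O(n)$-bit data, in any fixed dimension, in the variant where the truth counts as one more neighbor.

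\subsection{Several truths: convergence}

\begin{theorem}\label{thm.two}
It is PSPACE-hard to decide whether the solution of~\eqref{eq.model} converges, within each of the following classes of instances:
\begin{enumerate}
\item all $a_i$ are positive and the $t_i$ take only two values;
\item all $a_i$ are equal and positive.
\end{enumerate}
Each class contains an instance such that the solution fails to converge for all $(a_i,t_i,x_i(0))_{i=1}^n$ in an open neighborhood of this instance.
\end{theorem}

The averaging weights in~\eqref{eq.model} always satisfy the self-influence, positivity and reciprocity assumptions of RAI theory \citep[Proposition~2]{PCC2020}. By Theorem~\ref{thm.two}, these properties do not give convergence without a common fixed point, even when the switching is produced by the homogeneous confidence rule.

\section{Opinions that compute}\label{sec.constr}

The construction has three layers. A Turing machine is written as an automaton that sweeps along a row of cells. The automaton is simulated by points whose velocities are switched by triggers with hysteresis. Finally, the points and the triggers are built from agents. The three lemmas of this section are proved in Section~\ref{sec.proofs}.

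\subsection{Sweeping automata}

Cells $0,\ldots,N$, where $N\ge4$, hold symbols $\xi_s\in[0:Q-1]$. A \emph{move} is an ordered pair $(p,q)$ of adjacent cells, called the \emph{leader} and the \emph{follower}. Moves are made in the periodic order
\[
(0,1),(1,2),\ldots,(N-1,N),(N,N-1),\ldots,(1,0),(0,1),\ldots
\]
If $0<q<N$, the move replaces $\xi_q$ by $\Phi_{p,q}(\xi_p,\xi_q)$, where the tables $\Phi_{p,q}$ are given. Moves with $q\in\{0,N\}$ change no symbol.

A \emph{sweeping automaton} consists of such tables and of an initial configuration, with the following properties. The symbols $\xi_0,\xi_1,\xi_N$ are always $0$. The symbol $\xi_{N-1}$ is $0$ either forever, or until a move $(N-2,N-1)$ produces the configuration
\[
\xi^{\mathrm f}=(0,0,1,\ldots,1,0).
\]
In the latter case the automaton \emph{accepts}, makes the \emph{last move} $(N-1,N)$ and stops. All other moves with $q\in\{0,N\}$ are called \emph{turns}. Acceptance, if it occurs, occurs within $2NQ^N$ moves.

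\begin{lemma}\label{lem.auto}
For some fixed $Q\ge4$, it is PSPACE-hard to decide whether a sweeping automaton accepts.
\end{lemma}

We fix this $Q$ and put
\be\label{eq.param}
L=Q^2,\quad A=10L,\quad \sigma=\frac1{C_1N},\quad \delta=\sigma^2,\quad \gamma=\frac{\delta}{C_2N},\quad \kappa=\gamma^{-2},\quad \mu=\kappa^{-3}.
\ee
Here $C_1,C_2$ are sufficiently large even integers that depend only on $Q$. Thus $\kappa$ is an even integer, polynomial in $N$. Throughout the construction and its analysis, the constants in $O(\cdot)$ depend only on $Q$, and not on $N$, $C_1$ or $C_2$.

\subsection{Chains of triggers}

Give each cell a position $z_s\in\r$. A \emph{trigger} has a leader $p$, an adjacent follower $q$, thresholds $\on\ge\off+10$ and a \emph{force} $f\in[-1,1]$. Its \emph{lead} is $\lambda=z_p-z_q$. At each instant the trigger is active or inactive. Let $V_s(k)$ be the total force of the active triggers with follower $s$.

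\begin{definition}
A \emph{run} is a finite or infinite sequence of positions and trigger states such that
\begin{itemize}
\item[(R1)] an active trigger has $\lambda\ge\off-\delta$, and an inactive one has $\lambda\le\on+\delta$;
\item[(R2)] a trigger becomes active at time $k$ only if $\lambda(k)\ge\on-\delta$, and becomes inactive only if $\lambda(k)\le\off+\delta$;
\item[(R3)] for every cell $s$ and all $k<k'$,
\[
\Big|z_s(k')-z_s(k)-\mu\sum_{l=k}^{k'-1}V_s(l)\Big|\le\delta\,\big(1+\mu(k'-k)\big).
\]
\end{itemize}
\end{definition}

We encode the state of the automaton by the \emph{ideal positions}
\[
\bar z_s=A\ell_s+c_s(\xi_s),\qquad c_s(\xi)\dfb\begin{cases}\xi,&s\text{ even},\\ Q\xi,&s\text{ odd}.\end{cases}
\]
Initially $\ell_0=1$ and all other $\ell_s$ are $0$. A move $(p,q)$ increases $\ell_q$ by $2$ if it is a turn and by $1$ otherwise. Before each move $(p,q)$ we then have $\ell_p=\ell_q+1$. Every other pair of adjacent cells has equal values of $\ell$, and hence an ideal lead in $(-L,L)$.

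Fix an ordered pair $(p,q)$ of adjacent cells. The numbers $A+c_p(\xi)-c_q(\xi')$ are distinct integers in $(9L,11L)$. List them as $h_1<\ldots<h_L$. To the number $h_j$ that corresponds to $(\xi,\xi')$ assign the target
\[
\psi_j\dfb\begin{cases}
c_p(\xi)-c_q(\Phi_{p,q}(\xi,\xi')),&0<q<N,\\
-A,&q\in\{0,N\},\ \xi=0,\\
c_p(\xi),&q\in\{0,N\},\ \xi\ne0.
\end{cases}
\]
Every move $(p,q)$ changes the ideal lead $\bar z_p-\bar z_q$ from some $h_j$ to the corresponding $\psi_j$. The \emph{bank} $(p,q)$ consists of the following triggers with leader $p$ and follower $q$:
\[
\begin{array}{l|ccc}
&\on&\off&f\\ \hline
\text{brake}&h_1-\frac12-\sigma&8L&\sigma-1\\[2pt]
\text{drive }j,\ j\in[1:L]&h_j-\frac12&\psi_j&1\\[2pt]
\text{cancel }j,\ j\in[1:L-1]&h_{j+1}-\frac12-\sigma&\psi_j+\sigma&-1
\end{array}
\]
While the leader advances, the bank records the largest lead reached, and the follower barely moves. The follower then creeps forward until the brake is released, and travels quickly to the recorded target.

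A bank is \emph{idle} if none of its triggers is active. It is \emph{loaded with $j$} if its active triggers are the brake, the drives $1,\ldots,j$ and the cancels $1,\ldots,j-1$. It is \emph{parked} if its active triggers form pairs (drive $i$, cancel $i$) with $\psi_i\le\bar z_p-\bar z_q-1$. An idle bank is parked, and a parked bank exerts no net force.

In the \emph{initial state}, $|z_s(0)-\bar z_s|\le\delta$ for all $s$, the bank $(0,1)$ is loaded with the index of its ideal lead, and the other banks are idle.

\begin{lemma}\label{lem.sim}
Every run from the initial state splits into consecutive \emph{stages}, one for each move of the automaton, up to the end of the run or of the last move. (A finite run may end within a stage.) Each stage lasts $O(1/(\mu\sigma))$ steps, and the following statements hold.
\begin{enumerate}
\item During the stages, $|z_s-z_{s-1}|\le12L$ for all $s$.
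\item At the end of each stage, every difference $z_s-z_{s'}$ is within $1/10$ of its ideal value.
\item If the automaton does not accept, then $z_{N-1}-z_N\le A+1/3$ at all times.
\item If it accepts, then all banks are parked at the end of the last stage.
\end{enumerate}
\end{lemma}

\subsection{Triggers made of agents}\label{subsec.real}

Both hardness proofs pass through the auxiliary system
\be\label{eq.bias}
y_i(k+1)=m_i(y(k))+b_i+e_i(k),
\ee
with constant \emph{biases} $b_i$ and disturbances $e_i(k)$.

Cell $s$ consists of an \emph{anchor} of $\kappa^4$ agents and of $O(\kappa)$ \emph{satellites}. Let $\mathcal S_s$ be the set of its satellites and put $n_s=\kappa^4+|\mathcal S_s|$. A satellite $i\in\mathcal S_s$ has an \emph{offset} $o_i$ and a \emph{nominal position} $P_i=2.8s+o_i$. Denoting the mean opinion of the anchor by $Z_s$, we introduce coordinates $z_s$, $u_i$ and \emph{gaps} $g_s$ by
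\[
Z_s=2.8s+\mu z_s,\qquad y_i=Z_s+o_i+\mu u_i\quad(i\in\mathcal S_s),\qquad g_s=z_s-z_{s-1}.
\]

\paragraph{Relays}
Each trigger between the cells $s-1$ and $s$ is represented by a \emph{relay}. The relay is to close when $g_s$ falls to $\alpha$ and to open when $g_s$ rises to $\beta$. Closing is to change $V_{s-1}$ by $f_-$ and $V_s$ by $f_+$. Accordingly,
\begin{itemize}
\item if the follower is $s$, then $(\alpha,\beta,f_-,f_+)=(-\on,-\off,0,f)$, and active means closed;
\item if the follower is $s-1$, then $(\alpha,\beta,f_-,f_+)=(\off,\on,-f,0)$, and active means open.
\end{itemize}
The relay consists of four groups of satellites:
\[
\begin{array}{c|cccc}
\text{group}&G_1&G_2&G_3&G_4\\ \hline
\text{cell}&s-1&s-1&s&s\\
\text{number of agents}&\kappa w_1&\kappa w&\kappa w&\kappa w_4\\
\text{offset }o_i&\tau-0.1&\tau+0.9&\tau-0.9&\tau+0.1\\
\text{rest value }u_i^0&\alpha+1.6w&\alpha&0&-1.6w
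\end{array}
\]
The relays on one gap receive the distinct values $\tau=\kappa^{-2},2\kappa^{-2},\ldots$, so $\tau=O(\kappa^{-2})$. Consecutive groups of a relay are at nominal distance exactly $1$. The weights are found from
\be\label{eq.weights}
w(1.9w-0.8w_1)=f_-,\qquad w(0.8w_4-1.9w)=f_+,\qquad 3.8w+0.1(w_1+w_4)=\beta-\alpha.
\ee
The first two equations give $w_1=2.375w-1.25f_-/w$ and $w_4=2.375w+1.25f_+/w$. The third becomes $4.275w+f/(8w)=\beta-\alpha$, which has a root $w>2$ because $\beta-\alpha\ge10$. We round the weights up to multiples of $1/\kappa$. Then~\eqref{eq.weights} holds up to $O(1/\kappa)$, and
\be\label{eq.wbounds}
2\le w=O(1),\qquad 2w\le w_1,w_4\le3w.
\ee

For an agent $i$ in one of the groups $G_2,G_3$, let $\phi_i$ be the fraction of the other group that $i$ \emph{sees}. For $i$ in one of $G_1,G_2$, let $\rho_i$ be the fraction of the other group that $i$ does \emph{not} see. Define $\rho_i$ in the same way for the pair $G_3,G_4$. The relay is \emph{fully open} if all its $\phi_i,\rho_i$ are $0$, and \emph{fully closed} if all are $1$. Closing thus makes the middle contact and breaks the two outer ones. The broken contacts produce the terms with coefficient $0.8$ in~\eqref{eq.weights}, which allow $f_\pm$ to have either sign. Put
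\be\label{eq.pull}
\Delta_i\dfb\begin{cases}
-0.9w\rho_i,&i\in G_1,\\
1.9w\phi_i+0.1w_1\rho_i,&i\in G_2,\\
-1.9w\phi_i-0.1w_4\rho_i,&i\in G_3,\\
0.9w\rho_i,&i\in G_4.
\end{cases}
\ee

\paragraph{Alarm and witnesses}
The following additions are used only for Theorem~\ref{thm.one}. Let $\Theta=1+3\sum w^2$, where the sum is over the relays of the banks $(N-1,N)$ and $(N,N-1)$. Add an \emph{alarm} trigger with leader $N-1$, follower $N$, $\on=A+1/2$ and $f=0$. Choose its threshold $\off=O(1)$ so low that its relay has $w^2>\Theta$. Since it has no force, the alarm does not affect Lemma~\ref{lem.sim}.

Also add to the cell $N$ satellites called \emph{witnesses}, with $o_i=1$ and $u_i^0=0$. Their number equals the total size of the groups $G_4$ in this cell. Let $J$ consist of the witnesses and of those groups.

\paragraph{Biases and initial opinions}
The \emph{open graph} joins two satellites if their nominal distance is less than $1$, or if they belong to the groups $G_1,G_2$ or to the groups $G_3,G_4$ of one relay. For $i\in\mathcal S_s$ let $S_i^0=\kappa^{-1}\sum_j(P_j-2.8s)$, where $j$ ranges over the neighbors of $i$ in this graph, including $i$. Let $v_s$ be the value of $V_s$ when all relays are open; note that $v_N=0$. The biases are
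\begin{align}
b_i&=o_i+\mu(u_i^0-S_i^0)&&\text{for a member of a relay},\label{eq.b1}\\
B_s&=\mu^2v_s-\frac1{n_s}\sum_{j\in\mathcal S_s}(o_j+\mu u_j^0)&&\text{for a member of the anchor }s,\label{eq.b2}\\
b_*&=1-\mu^2\Theta-\frac1{\kappa^4+|J|}\sum_{j\in J}(o_j+\mu u_j^0)&&\text{for a witness}.\label{eq.b3}
\end{align}
In particular, $|b_i|\le0.91$ in~\eqref{eq.b1}, $B_s=O(\mu)$ and $b_*=1+O(\mu)$.

The initial vector $y^0$ places all agents of the anchor $s$ at $2.8s+\mu\bar z_s$, and the witnesses at $Z_N+1-\mu^2\Theta$. A member of a relay has $u_i=u_i^0+\Delta_i$, where $\Delta_i$ is evaluated for the fully open or fully closed relay, as the initial state prescribes. The number of agents is polynomial in $N$, and all these data are rational and computable in polynomial time.

Call an instant \emph{regular} if $|g_s|\le13L$ for all $s$ and every witness, if there are any, sees the whole anchor $N$. Let $\bar e_s$ be the mean of $e_i$ over the anchor $s$. We admit disturbances with
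\be\label{eq.dist}
|e_i|\le\kappa^{-5}\text{ for satellites},\qquad |e_i|\le0.02\text{ for anchor agents},\qquad|\bar e_s|\le\kappa^{-5}.
\ee

\begin{lemma}\label{lem.real}
Let $y$ obey~\eqref{eq.bias} with $|y_i(0)-y_i^0|\le\mu^3$ for all $i$. Suppose that all instants $k<k_*$ are regular and satisfy~\eqref{eq.dist}. Then the triggers can be assigned states on $[0:k_*]$, beginning with the initial state, so that the following statements hold.
\begin{enumerate}
\item On $[0:k_*]$, conditions (R1) and (R2) hold, $u_i=O(1)$, and the agents of the anchor $s$ are within $0.03$ of $Z_s$.
\item At regular instants $k\le k_*$, every agent of the cell $s$ has $m_i=Z_s+O(\mu)$, and every agent of its anchor has $m_i=Z_s-B_s+O(\mu^2)$. The interaction graph is the same as at time $k-1$ unless some trigger switches during $[k-3:k]$.
\item For $k<k_*$,
\be\label{eq.slow}
z_s(k+1)=z_s(k)+\mu\big(V_s(k)+r_s(k)\big)+\bar e_s(k)/\mu.
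\ee
Here $r_s(k)=O(1)$ if a trigger on a gap adjacent to $s$ switches during $[k-3:k]$, and $r_s(k)=O(1/\kappa)$ otherwise.
\item If also $|\bar e_s(k)-\bar e_0(k)|\le\mu^2\delta/2$ for all $s$ and all $k<k_*$, then the positions $z_s(k)-\mu^{-1}\sum_{l<k}\bar e_0(l)$ form a run on $[0:k_*]$.
\end{enumerate}
\end{lemma}

\section{Proofs of the technical results}\label{sec.proofs}

\subsection{Proof of Lemma~\ref{lem.auto}}

Fix a deterministic one-tape machine that decides quantified Boolean formulas in polynomial space. We may assume that it accepts only with its head on the first square, and that a rejecting configuration repeats forever. Write its configuration in the cells $2,\ldots,N-2$, attaching the state to the scanned symbol. The next content of a square is a function of the present contents of this square and of its two neighbors.

Reserve the symbols $0$ and $1$, and let the other symbols be pairs of a main and an auxiliary content. In a rightward sweep, each of the cells $2,\ldots,N-2$ copies the main content of its left neighbor into its auxiliary content. In a leftward sweep, it computes its new main content from its own two contents and the auxiliary content of its right neighbor, and saves its old main content as the auxiliary one. The cells $1$ and $N-1$ are read as blanks. Two sweeps then simulate one step of the machine.

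There is one exception to these rules. In a rightward sweep, the cell $2$ writes $1$ if it holds the accepting state, and each of the cells $3,\ldots,N-1$ writes $1$ if its left neighbor holds $1$. Otherwise the cell $N-1$ keeps $0$, and the cell $1$ always does. The result is a sweeping automaton that accepts exactly when the machine does.\epf

\subsection{Proof of Lemma~\ref{lem.sim}}

Consider the stage of a move $(p,q)$. Call a bank \emph{inward} if its follower is closer to $q$ than its leader is, and \emph{outward} otherwise. Let $E$ be the value of $z_p-\bar z_p$ when the stage begins. We prove by induction that at this instant
\begin{itemize}
\item[(a)] the bank $(p,q)$ is loaded with $j$, where $h_j=\bar z_p-\bar z_q$, the other inward banks are parked, and the outward banks are idle;
\item[(b)] $|z_s-\bar z_s-E|\le1/20$ for all $s$.
\end{itemize}
Both statements hold initially. By definition, the stage ends at the first instant when the bank $(p,q)$ has no active drive $i$ with $\psi_i\ge\psi_j$. Write $\lambda=z_p-z_q$, and let $q'$ be the follower of the next move, if there is one. In a turn, $q'=p$.

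In Steps~1--3 we follow the stage only until some cell other than $q$ has moved by more than $1/20$, and we show that this never happens. By (R3), one step moves a cell by $O(\delta)$. Hence the cells other than $q$ stay within $1/16$ of their starting points, and their mutual differences stay within $1/4$ of the ideal values.

\textbf{Step 1: the follower.} We claim that before the end of the stage $V_q\ge\sigma$, and that $V_q\ge1$ once the brake of the bank $(p,q)$ is inactive.

Suppose that this holds before time $k$. By (R3), up to time $k$ the position $z_q$ never falls more than $\delta$ below an earlier value in the stage. So the lead of a neighbor over $q$ never rises more than $1/7$ above an earlier value. By (a), (b) and (R2), no trigger with follower $q$ has become active.

When a drive $i$ becomes inactive, its lead is at most $\psi_i+\delta<\psi_i+\sigma-\delta$, so cancel $i$ is inactive by (R1). Thus every active cancel with follower $q$ is matched by its active drive. If the stage has not ended at time $k$, there is also an unmatched active drive. This is drive $j$ if it is still active. Otherwise, all cancels $i$ of the bank $(p,q)$ with $\psi_i\ge\psi_j$ were inactive when drive $j$ switched off, while one of the corresponding drives is still active. The claim follows.

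Before the end of the stage, (R1) gives $\lambda\ge\psi_j-\delta$. Hence
\be\label{eq.lam}
\psi_j-O(\delta)\le\lambda\le h_j+1/4
\ee
throughout the stage, and $q$ travels a distance $O(1)$. Since $V_q\ge\sigma\ge2\delta$, the stage lasts $O(1/(\mu\sigma))$ steps.

\textbf{Step 2: the resting cells.} On a gap not adjacent to $q$, each lead is within $1/4$ of an ideal value in $(-L,L)$. All thresholds $\on$ exceed $9L$, and each active trigger of a parked bank has $\off$ at least $1-\sigma$ below the ideal lead. So no trigger on such a gap switches. If the move is not a turn, then $\psi_j>-L$, and the bank $(q,p)$ stays idle by~\eqref{eq.lam}. Therefore $V_s=0$ for $s\ne q,q'$. By (R3), these cells move by $O(\delta/\sigma)=O(\sigma)$.

\textbf{Step 3: the next follower.} Only the bank $(q,q')$ contributes to $V_{q'}$. Let $\lambda'=z_q-z_{q'}$, and let $h'$ be the ideal value of this lead after the move. Since $\lambda'=(z_p-z_{q'})-\lambda$, inequality~\eqref{eq.lam} gives
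\be\label{eq.lam1}
\lambda'\le h'+1/3.
\ee
When the first trigger of this bank becomes active, $\lambda'\ge9L-\delta$, and so $\lambda<2L+1$. The brake of the bank $(p,q)$ is then inactive by (R1). Hence $V_q\ge1$ for the rest of the stage, which takes $O(1/\mu)$ steps.

List the triggers of the bank $(q,q')$ in the order brake, drive $1$, cancel $1$, drive $2$, and so on. Their thresholds $\on$ increase by at least $\sigma>2\delta$ at a time. As long as none of them has switched off, (R1) and (R2) show that the active ones form an initial segment of the list, so $V_{q'}\in\{\sigma-1,\sigma\}$. By (R3), for any instants $k<k'$ in this part of the stage,
\be\label{eq.rise}
\lambda'(k')-\lambda'(k)\ge\mu(k'-k)/2-2\delta.
\ee
Thus $\lambda'\ge9L-3\delta$, and by induction no trigger of the bank switches off.

The value $V_{q'}=\sigma-1$ occurs only while $\lambda'$ is within $O(\sigma)$ of the threshold $\on$ of some drive. By~\eqref{eq.rise}, this accounts for $O(\sigma/\mu)$ steps. In the remaining $O(1/\mu)$ steps we have $V_{q'}=\sigma$. So $q'$ also moves by $O(\sigma)$, and the restriction made before Step~1 is never reached.

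\textbf{Step 4: the end of the stage.} Drive $j$ switched off at a lead of at most $\psi_j+\delta$. Since then, $z_q$ has decreased by at most $\delta$ and $z_p$ has changed by $O(\sigma)$. Together with~\eqref{eq.lam}, this gives $\lambda=\psi_j+O(\sigma)$ at the end of the stage.

The new value of $E$, namely $z_q-\bar z_q$, therefore differs from the old one by $O(\sigma)$. So the stage resets the deviation $z_s-\bar z_s-E$ to zero for $s=q$, and changes it by $O(\sigma)$ for $s\ne q$. Every cell is a follower at least once in $2N$ consecutive moves, and the initial deviations are at most $2\delta$. Hence all deviations are $O(N\sigma)=O(1/C_1)$, which proves (b).

Now $\lambda'\ge h'-1/10$. By (R1), (R2) and~\eqref{eq.lam1}, the bank $(q,q')$ is loaded with the index of $h'$. In the bank $(p,q)$, the brake and all drives and cancels with $\psi_i\ge\psi_j$ are inactive. Those with $\psi_i\le\psi_j-1$ have not switched, by~\eqref{eq.lam}. So this bank is parked.

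Finally, the bank $(q',q)$ is idle. In a turn, this holds because $\psi_j=-A$ is the least target. Otherwise its lead is below $-9L$, while all its thresholds exceed $-L$. On all other gaps, being inward for $q$ and for $q'$ means the same. This proves (a) for the next stage, and statement~4 when the move is the last one.

Statement~2 follows from (b). Statements~1 and~3 follow from~\eqref{eq.lam}, \eqref{eq.lam1} and Steps~1 and~2, because the ideal value of $z_{N-1}-z_N$ never exceeds $A$ while $\xi_{N-1}=0$.\epf

\subsection{Proof of Lemma~\ref{lem.real}}

\textbf{Step 1: the graph.} Let $U=O(1)$ exceed by at least $1$ all possible values of $|u_i^0+\Delta_i|$. Assume inductively that at a regular instant $|u_i|\le U$ for all satellites, and that all anchor agents are within $0.03$ of their anchor's mean. This holds at time $0$.

Every anchor agent then sees exactly the agents of its own cell. For two satellites in the same or in adjacent cells, the distance differs from the nominal one by $O(\mu)$. More remote satellites do not see each other. The nominal distance equals $1$ for consecutive groups of one relay, and otherwise differs from $1$ by at least $\kappa^{-2}$. Since $\mu=\kappa^{-3}$, only contacts between consecutive groups of one relay can change. For agents $i_1\in G_1,\ldots,i_4\in G_4$ of a relay on the gap $g$,
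\be\label{eq.see}
i_1\text{ sees }i_2\iff u_{i_2}<u_{i_1},\qquad i_2\text{ sees }i_3\iff g<u_{i_2}-u_{i_3},\qquad i_3\text{ sees }i_4\iff u_{i_4}<u_{i_3}.
\ee

\textbf{Step 2: one update.} The local mean of an agent in the anchor $s$ is
\[
Z_s+\frac1{n_s}\sum_{j\in\mathcal S_s}(o_j+\mu u_j)=Z_s-B_s+O(\mu^2).
\]
Since $1/n_s=\mu\kappa^{-1}(1+O(\mu))$, equation~\eqref{eq.b2} gives
\be\label{eq.anchor}
Z_s(k+1)-Z_s(k)=\mu^2\big(v_s+F_s(k)+O(\mu)\big)+\bar e_s(k),\qquad F_s\dfb\frac1\kappa\sum_{j\in\mathcal S_s}(u_j-u_j^0).
\ee
So in one step $Z_s$ changes by $O(\kappa^{-5})$, and each gap changes by $O(\kappa^{-2})$. After the update, an anchor agent is at distance $|e_i-\bar e_s|\le0.03$ from $Z_s$.

A satellite $i\in\mathcal S_s$ sees its whole anchor and $O(\kappa)$ satellites. Hence
\[
m_i=Z_s+\mu S_i+O(\mu^2),\qquad S_i\dfb\frac1\kappa\sum_{\text{satellites }j\in\mathcal N_i}(P_j-2.8s).
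\]
For a member of a relay, the table of offsets gives $S_i-S_i^0=\Delta_i+O(\kappa^{-2})$. By~\eqref{eq.b1} and~\eqref{eq.dist},
\be\label{eq.fast}
u_i(k+1)=u_i^0+\Delta_i(k)+O(\kappa^{-2}).
\ee
The satellites seen by a witness are those in $J$, so~\eqref{eq.b3} gives $u_i(k+1)=O(\kappa^{-2})$ for a witness. This closes the induction of Step~1.

\textbf{Step 3: switching.} By~\eqref{eq.see} and~\eqref{eq.fast}, agents $h\in G_1$ and $i\in G_2$ see each other at time $k+1$ exactly when, at time $k$,
\[
1.9w\phi_i+0.1w_1\rho_i+0.9w\rho_h<1.6w+O(\kappa^{-2}).
\]
A symmetric condition holds for $G_3$ and $G_4$. By~\eqref{eq.wbounds}, the terms with $\rho$ sum to at most $1.2w$. Thus, if all $\phi_i$ in a relay are $0$, then all $\rho_i$ are $0$ at the next instant. If all $\phi_i$ are $1$, then all $\rho_i$ are $1$ at the next instant.

Similarly, $i\in G_2$ and $j\in G_3$ see each other at time $k+1$ exactly when
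\be\label{eq.middle}
g(k+1)<\alpha+1.9w(\phi_i+\phi_j)+0.1(w_1\rho_i+w_4\rho_j)+O(\kappa^{-2}).
\ee
Up to its error term, the right-hand side equals $\alpha$ for a fully open relay. For a fully closed one it equals
\[
\beta'\dfb\alpha+3.8w+0.1(w_1+w_4)=\beta+O(1/\kappa).
\]
In the initial state every lead is at least $1/4$ away from the threshold that would switch its trigger. So at time $0$ each relay is fully open or fully closed, as prescribed.

Suppose that a relay is fully open at time $k-1$ but not at time $k$. Then some $i\in G_2$ and $j\in G_3$ see each other, so $g\le\alpha+O(\kappa^{-2})$ at time $k$ and at the next three instants. An agent with $\phi>0$ has $w\phi\ge1/\kappa$, which dominates the errors in~\eqref{eq.middle}. At the next instant such an agent therefore sees the entire opposite group. Consequently all $\phi$ are positive at time $k+1$ and equal $1$ at time $k+2$, and the relay is fully closed at time $k+3$.

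Writing~\eqref{eq.middle} in terms of $\beta'$, $1-\phi$ and $1-\rho$, we obtain the symmetric statement. A fully closed relay can lose a middle contact only at $g\ge\beta'-O(\kappa^{-2})$, and it is fully open three steps later.

We let the trigger switch at the first instant of each such transition. Then~\eqref{eq.middle} gives (R1) and (R2) with the error $O(1/\kappa)\le\delta$. Statements~1 and~2 are proved. Between two switches of one trigger, the gap changes by at least $9$, which takes more than $\kappa$ steps.

\textbf{Step 4: the velocities.} By~\eqref{eq.fast}, a relay that is fully open at time $k-1$ contributes $O(\kappa^{-2})$ to $F_{s-1}(k)$ and to $F_s(k)$. The witnesses contribute $O(\kappa^{-2})$ to $F_N$. Up to the same error, a fully closed relay contributes to $F_{s-1}$ and $F_s$, respectively,
\[
-0.9ww_1+w(1.9w+0.1w_1)=f_-+O(1/\kappa),\qquad -w(1.9w+0.1w_4)+0.9ww_4=f_++O(1/\kappa).
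\]
At $k=0$ the same formulas hold by the choice of $y^0$. Hence~\eqref{eq.anchor} implies~\eqref{eq.slow}.

The sum of $\mu|r_s|$ over $[k:k'-1]$ is $O(\mu)+O(\mu(k'-k)/\kappa)$, since switches of one trigger are more than $\kappa$ steps apart. This gives (R3) under the assumption of statement~4.\epf

\subsection{Proof of Theorem~\ref{thm.one}}

Given a sweeping automaton, take the agents of Section~\ref{subsec.real}, with the alarm and the witnesses, and call them the \emph{chain}. Add one more agent $c$, the \emph{collector}. Let $n$ be the total number of agents, and put $T=2^n$ and $X=T^4$. The truth is $0$, and
\[
a_i=\frac{b_*-b_i}{X},\quad x_i(0)=X+y_i^0\quad\text{in the chain},\qquad a_c=\frac1{X-5T},\quad x_c(0)=2^{n^3}.
\]
Here $b_i$ stands for the bias of agent $i$, whatever its type. The instance is computable in polynomial time. The witnesses are its only ignorant agents, and the other agents of the chain have $1/(20X)\le a_i\le2/X$. All opinions stay positive. Members of one group, members of one anchor, and the witnesses have identical data, so they keep identical opinions.

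We show that all opinions converge to $0$ if and only if the automaton does not accept. The chain computes on its way to the truth and drops the witnesses early if the automaton accepts. We have no control over whether it drops them later. The collector retrieves the witnesses exactly when they were not dropped early. Steps~1--3 describe the chain in the absence of the collector.

\textbf{Step 1: the moving frame.} The opinions $y_i(k)=x_i(k)-X+kb_*$ of the chain obey~\eqref{eq.bias} with
\[
e_i(k)=-a_i\big(m_i(x(k))-X\big).
\]
The largest opinion $x_i$ in the chain does not increase, and the smallest decreases by at most $3$ per step. For $k\le10T$ we thus have $|x_i(k)-X|\le31T$. Since $n>\kappa^4$, it follows that $|e_i(k)|\le62T/X\le\mu^3$.

Let $k_0\le\infty$ be the first instant at which the witnesses do not see the anchor $N$. By Lemmas~\ref{lem.real} and~\ref{lem.sim} and induction on time, the chain follows a run, with gaps at most $12L$, until time $\min(k_0,10T)$ or the end of the last stage. The first $2NQ^N$ stages take fewer than $T-5$ steps, because $n>N\kappa^4$. The anchor means $Z_s$ change by $O(\mu^2)$ per step, and $b_*=1+O(\mu)$. So during this period the common opinion of the witnesses satisfies
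\be\label{eq.wpos}
|x_*(k)-(X-k)|\le T/2.
\ee

\textbf{Step 2: the alarm.} The set $\mathcal S_N\setminus J$ consists of the groups $G_3$ on the last gap. Subtracting the update of $Z_N$ from that of a witness, and using~\eqref{eq.b2}, \eqref{eq.b3} and $v_N=0$, we obtain at regular instants
\be\label{eq.witness}
y_*(k+1)-Z_N(k+1)=1+\mu^2\big(H(k)-\Theta+O(\mu)\big),\qquad H\dfb-\frac1\kappa\sum_{j\in\mathcal S_N\setminus J}(u_j-u_j^0).
\ee
By~\eqref{eq.wbounds}, \eqref{eq.pull} and~\eqref{eq.fast}, each relay contributes to $H$ between $-O(\kappa^{-2})$ and $3w^2$. One step after being fully open it contributes $O(\kappa^{-2})$. One step after being fully closed it contributes at least $2w^2$.

If the automaton does not accept, the alarm stays fully open by statement~3 of Lemma~\ref{lem.sim}. Then $H\le\Theta-1/2$, so $k_0>10T$. The witnesses hold the largest opinion in the chain. By~\eqref{eq.wpos}, the whole chain is below $X-9T$ at time $10T$.

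If the automaton accepts, the ideal value of $z_{N-1}-z_N$ reaches at least $A+1$. Unless the witnesses have already lost the anchor, the alarm therefore closes fully, and then $H\ge2\Theta-O(\kappa^{-2})$. By~\eqref{eq.witness}, $k_0\le T$ in either case.

At time $k_0$ the witnesses see only the set $J$, half of which are witnesses. Hence
\[
y_*(k_0+1)\ge Z_N(k_0)+0.55+b_*-O(\mu)\ge Z_N(k_0)+1.5.
\]
Every other agent still sees its own anchor, so its local mean is within $O(\mu)$ of that anchor. Its next value of $y_i$ is therefore at most $Z_N(k_0)+0.2$.

Call the witnesses \emph{abandoned} if their opinion exceeds all others in the chain by at least $1$. Abandoned witnesses stay at rest and remain abandoned. We have shown that, in the accepting case, they are abandoned at a point $\omega\ge X-2T$.

\textbf{Step 3: the descent of the chain.} Let $R(k)$ be the largest opinion in the chain, and put $a=1/(20X)$. At times $k+1$ and $k+2$, its truth seekers are at most $(1-a)R(k)$. If the witnesses are not abandoned at time $k+1$, then they either see a truth seeker or are at rest below one. In both cases $R(k+2)\le(1-a/n)R(k)$. Once they are abandoned, the largest of the other opinions is multiplied by at most $1-a$ in every step.

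Put $\epsilon=1/(4n^2)$ and $K=200n^2X$. It follows that at time $K$ all truth seekers of the chain lie in $(0,\epsilon]$. The witnesses either lie there too or are abandoned at some point $\omega\ge1$. Call the agents in $(0,\epsilon]$ at time $K$ the \emph{core}.

Meanwhile $(1-a_c)^Kx_c(0)\ge e^{-800n^2}2^{n^3}\ge2X$. So the collector has indeed not met the chain up to time $K$.

\textbf{Step 4: the collector.} Suppose that the automaton accepts. If the collector never sees the witnesses, they stay at $\omega\ge X-2T$. Otherwise, at the first meeting, the collector and the witnesses have the same local mean $m>\omega-1>1/a_c$. The witnesses move to $m$, and the collector moves to $m-a_cm<m-1$. Nobody sees the witnesses again. In both cases their terminal opinion is at least $X-2T-1\ge0.99\,x_*(0)$.

Suppose that the automaton does not accept. If the witnesses are abandoned, then $\omega\le X-9T$, so $a_c(\omega+1)<1$. The collector therefore lands in $(\omega,\omega+1)$ before it sees the core. From then on, each step takes the witnesses to a common local mean $m<\omega+1$, and the collector to $(1-a_c)m>m-1$. They travel together until the collector sees the core.

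Whether or not the witnesses were abandoned, consider the first instant at which the collector sees a member of the core. At this instant $1-a_c\le x_c<1+\epsilon$, and all opinions are at most $1+2\epsilon$. Every truth seeker sees a member of the core. One step later, all truth seekers are therefore at most $1+2\epsilon-1/n$, and $x_c\ge(1-a_c)^2/n>2\epsilon$.

If the witnesses are still at $1$ or above, they see the collector. After one more step, all opinions are then at most $1+2\epsilon-1/n^2<1$. Once all opinions lie in $(0,1)$, they stay in a compact subset of $[0,1)$, and they converge to $0$ by Theorem~\ref{thm.known}.

The theorem now follows from Lemma~\ref{lem.auto}.\epf

\begin{remark}
In Steps~1 and~2, $T$ may be any integer not less than $2^n$. Fix a nonaccepting automaton and let $T\to\infty$. The number of completed stages tends to infinity while $n$ stays fixed. So, with one truth, the number of changes of the interaction graph admits no bound in terms of $n$ alone.
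\end{remark}

\subsection{Proof of Theorem~\ref{thm.upper}}

Assume that $t=0$. We remove agents from consideration as the dynamics proceeds. A nonempty set $I$ of remaining ignorant agents is removed as soon as
\[
\min_{i\in I}x_i\ge1+\max\{0,\ x_j:j\notin I\text{ is remaining}\},
\]
or the symmetric condition holds on the negative side. The minimum on the left cannot decrease and the maximum on the right cannot increase. So $I$ never meets another agent again, stays at distance at least $1$ from $0$, and obeys the classical HK model.

Let $R(k)$ be the maximum of $0$ and of the remaining opinions. Suppose that $R(k+3)\ge1$ and that nothing is removed during $[k:k+3]$. Write $R=R(k)$ and $\eta=\min(aR,1/n)$. We claim that
\be\label{eq.progress}
R(k+3)\le R-\eta/n.
\ee
Let $I$ be the set of remaining agents above $R-\eta$ at time $k+1$. They are ignorant, and they see each other. If the largest remaining agent sees someone outside $I$, possibly itself, its local mean is at most $R-\eta/n$. Then~\eqref{eq.progress} follows, because local means preserve order.

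Otherwise all remaining agents outside $I$ are at most $R-1$. At time $k+2$, the members of $I$ that had no outside neighbor share one opinion, which exceeds $R-1/n$. All other remaining agents are at most $R-1/n$. The former are not removed and their opinion is at least $1$, so they see one of the latter. Thus $R(k+3)\le R-1/n^2$, which proves~\eqref{eq.progress}.

If moreover $aR\ge2(n+1)$, then $R(k+1)\le(1-a/2)R$. Indeed, the interval $[(1-a)R,(1-a/2)R]$ contains an open subinterval of length $1$ that is free of opinions at time $k+1$. Any remaining agents above it are ignorant and would be removed.

Split time into blocks of three steps. There are $O(n)$ blocks with a removal. Among the other blocks that end with $R\ge1$, there are
\begin{itemize}
\item $O(a^{-1}\log(2+R_0))$ that begin with $aR\ge2(n+1)$;
\item $O(n^3/a)$ that begin with $1/n\le aR<2(n+1)$, since each lowers $R$ by at least $1/n^2$;
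\item $O(na^{-1}\log(2+R_0))$ that begin with $aR<1/n$, since each multiplies $R$ by at most $1-a/n$.
\end{itemize}
The same count applies on the negative side. After the stated number of steps, the remaining agents are therefore confined to a compact subinterval of $(-1,1)$. They include all truth seekers, so they converge to $0$ by Theorem~\ref{thm.known}.

The removed sets freeze within $O(n^3)$ further steps \citep{BBCN2013}. For open confidence intervals, this also follows from the proof of~\eqref{eq.progress} with $\eta=1/n$. A connected component has width less than $n$, and in three steps either its top cluster splits off and freezes, or its maximum drops by $1/n^2$.

Finally, one step multiplies a common denominator of the opinions by at most $n!$ times the product of the denominators of the $a_i$. So exact simulation takes time polynomial in the number of steps and in the length of the instance.\epf

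\subsection{Proof of Theorem~\ref{thm.two}}

Given a sweeping automaton, take the agents of Section~\ref{subsec.real} without the alarm and the witnesses. Put
\[
\hat z_s=c_s(\xi_s^{\mathrm f}),\qquad \hat m_s=2.8s+\mu\hat z_s-B_s,\qquad \zeta_s=z_s-\hat z_s.
\]
Let $d_i=0.01$ on one half of each anchor, $d_i=-0.01$ on the other half, and $d_i=0$ for satellites. For an agent $i$ of the cell $s$, with bias $b_i$, we choose $a_i$ and $t_i$ so that
\be\label{eq.choice}
a_i(t_i-\hat m_s)=b_i+d_i.
\ee

For the second class of instances, take $a_i=\mu\gamma$ and solve~\eqref{eq.choice} for $t_i$. For the first class, take $t_i=\pm0.01/(\mu\gamma)$, with the sign of $b_i+d_i\ne0$, and solve for $a_i$. Since $\hat m_s=O(N)$ and $N\gamma\le1$, this gives
\[
a_i=100\mu\gamma\,|b_i+d_i|\,(1+O(\mu)).
\]
The mean of $|B_s+d_i|$ over an anchor is $0.01$. So in both classes $0<a_i=O(\mu\gamma)$, and the mean of $a_i$ over the anchor $s$ is $\bar a_s=\mu\gamma(1+O(\mu))$.

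Start from $x(0)=y^0$. By~\eqref{eq.choice}, the solution $y=x$ of~\eqref{eq.model} obeys~\eqref{eq.bias} with
\[
e_i=d_i-a_i(m_i-\hat m_s).
\]

\textbf{Step 1: the simulation is valid.} We show by induction on time that, until the last stage ends, all instants are regular and satisfy the assumptions on the disturbances in Lemma~\ref{lem.real}. Suppose that this holds before time $k$. Then the instant $k$ is regular by Lemmas~\ref{lem.real} and~\ref{lem.sim}. Statement~2 of Lemma~\ref{lem.real} gives, up to time $k$,
\[
e_i-d_i=O\big(\mu^2\gamma(|\zeta_s|+1)\big),\qquad \bar e_s=-\mu\bar a_s\big(\zeta_s+O(\mu)\big).
\]
By~\eqref{eq.slow}, $\zeta_s(l+1)=(1-\bar a_s)\zeta_s(l)+O(\mu)$ for $l<k$. Hence $\zeta_s(k)=O(1/\gamma)$, and
\be\label{eq.restore}
e_i-d_i=O(\mu^2),\qquad \bar e_s=-\mu^2\big(\gamma\zeta_s+O(\mu)\big).
\ee
As $\mu^2=\kappa^{-6}$, condition~\eqref{eq.dist} holds at time $k$. The gaps are bounded, so $\zeta_s-\zeta_0=O(N)$. Thus $|\bar e_s-\bar e_0|=O(\mu^2\gamma N)\le\mu^2\delta/2$ by~\eqref{eq.param}, and the induction is complete.

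\textbf{Step 2: the automaton does not accept.} The stages continue forever. By Lemma~\ref{lem.sim}, the gap $g_1$ is within $1/10$ of $-A$ before every move $(0,1)$, and within $1/10$ of $A$ before every move $(1,0)$. So $Z_1-Z_0=2.8+\mu g_1$ has no limit, and neither has $x(k)$.

\textbf{Step 3: the automaton accepts.} At the end of the last stage, all $\ell_s$ are equal and all banks are parked. The differences $D_s=\zeta_s-\zeta_{s-1}$ measure the deviations of the gaps from their ideal values, and $|D_s|\le1/10$.

As long as all $|D_s|\le1/4$, the instants are regular and~\eqref{eq.restore} continues to hold. By (R2), no trigger switches, so all $V_s$ vanish. Equations~\eqref{eq.slow} and~\eqref{eq.restore} give
\[
D_s(k+1)=(1-\mu\gamma)D_s(k)+O(\mu/\kappa),
\]
except in at most four initial steps, where the error is $O(\mu)$. Therefore
\[
|D_s|\le\frac1{10}+O(\mu)+O\Big(\frac1{\kappa\gamma}\Big)=\frac1{10}+O(\gamma)<\frac14
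\]
at all later times. The interaction graph is thus eventually constant. From then on, \eqref{eq.model} iterates one affine map, which contracts the maximum norm by the factor $1-\min_ia_i<1$. The solution converges, and hardness follows from Lemma~\ref{lem.auto}.

\textbf{Step 4: perturbations.} Fix a nonaccepting automaton. Opinions stay in the convex hull of the initial opinions and the truths. Hence a sufficiently small perturbation of $(a_i,t_i,x_i(0))_{i=1}^n$ moves the initial opinions by at most $\mu^3$, and adds at most $\mu^3$ to the formula for each $e_i$, uniformly in time. The estimates in Steps~1 and~2 are unchanged, so the perturbed solution does not converge either.\epf

\section{Conclusions and Perspectives}\label{sec.concl}

Recurrent averaging inequalities show that a group attracted by one truth always settles. Determining where it settles is PSPACE-hard when awareness levels are individual and may be exponentially small. It takes polynomial time when the positive levels are at least inverse polynomial. With two truths the group need not settle, although its opinions are scalar and all agents share one confidence bound.

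These are worst-case results. The groups are large and carefully arranged, the oscillations that we exhibit are small compared with the confidence bound, and nothing is claimed about random initial opinions.

Theorem~\ref{thm.upper} places the consensus problem with one truth in EXPTIME. We do not know whether it belongs to PSPACE, because exact simulation may need exponentially many digits. We also do not know whether this problem remains hard for a fixed number of agents, or when all truth seekers have the same awareness level. Finally, it would be useful to find the least number of agents for which two truths can prevent convergence.

\begin{thebibliography}{99}

\bibitem[Asarin et~al.(1995)]{AMP1995}
Asarin, E., Maler, O., Pnueli, A., 1995. Reachability analysis of dynamical systems having piecewise-constant derivatives. Theoretical Computer Science 138, 35--65.

\bibitem[Bernardo et~al.(2024)]{Bernardo2024}
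Bernardo, C., Altafini, C., Proskurnikov, A., Vasca, F., 2024. Bounded confidence opinion dynamics: A survey. Automatica 159, 111302.

\bibitem[Bhattacharyya et~al.(2013)]{BBCN2013}
Bhattacharyya, A., Braverman, M., Chazelle, B., Nguyen, H.L., 2013. On the convergence of the Hegselmann--Krause system. In: Proc. 4th ITCS, pp. 61--66.

\bibitem[Chazelle(2011)]{Chazelle2011}
Chazelle, B., 2011. The total $s$-energy of a multiagent system. SIAM J. Control Optim. 49, 1680--1706.

\bibitem[Chazelle(2015)]{Chazelle2015}
Chazelle, B., 2015. Diffusive influence systems. SIAM J. Comput. 44, 1403--1442.

\bibitem[Chazelle and Wang(2017)]{CW2017}
Chazelle, B., Wang, C., 2017. Inertial Hegselmann--Krause systems. IEEE Trans. Autom. Control 62, 3905--3913.

\bibitem[Chistikov et~al.(2020)]{CLPT2020}
Chistikov, D., Lisowski, G., Paterson, M., Turrini, P., 2020. Convergence of opinion diffusion is PSPACE-complete. In: Proc. AAAI. arXiv:1912.09864.

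\bibitem[Etesami and Touri(2026)]{ET2026}
Etesami, S.R., Touri, B., 2026. Heterogeneous Hegselmann--Krause dynamics need not converge. arXiv:2610.20783.

\bibitem[Friedkin and Johnsen(1990)]{FJ1990}
Friedkin, N.E., Johnsen, E.C., 1990. Social influence and opinions. J. Math. Sociology 15, 193--206.

\bibitem[Hegarty et~al.(2026)]{HOW2026}
Hegarty, P., Ognissanti, D., Wedin, E., 2026. Non-convergence in heterogeneous Hegselmann--Krause dynamics: The bounded influence model. arXiv:2610.37246.

\bibitem[Hegselmann and Krause(2002)]{HK2002}
Hegselmann, R., Krause, U., 2002. Opinion dynamics and bounded confidence: Models, analysis, and simulation. J. Artificial Societies and Social Simulation 5(3).

\bibitem[Hegselmann and Krause(2006)]{HK2006}
Hegselmann, R., Krause, U., 2006. Truth and cognitive division of labour: First steps towards a computer aided social epistemology. J. Artificial Societies and Social Simulation 9(3).

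\bibitem[Krause(2000)]{Krause2000}
Krause, U., 2000. A discrete nonlinear and non-autonomous model of consensus formation. In: Communications in Difference Equations, pp. 227--236.

\bibitem[Kurz and Rambau(2011)]{KR2011}
Kurz, S., Rambau, J., 2011. On the Hegselmann--Krause conjecture in opinion dynamics. J. Difference Equations and Applications 17, 859--876.

\bibitem[Preisach(1935)]{Preisach1935}
Preisach, F., 1935. \"Uber die magnetische Nachwirkung. Zeitschrift f\"ur Physik 94, 277--302.

\bibitem[Proskurnikov et~al.(2020)]{PCC2020}
Proskurnikov, A.V., Calafiore, G.C., Cao, M., 2020. Recurrent averaging inequalities in multi-agent control and social dynamics modeling. Annual Reviews in Control 49, 95--112. arXiv:1910.14465.

\bibitem[Proskurnikov and Tempo(2018)]{PT2018}
Proskurnikov, A.V., Tempo, R., 2018. A tutorial on modeling and analysis of dynamic social networks. Part II. Annual Reviews in Control 45, 166--190.

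\bibitem[Proskurnikov and Zabarianska(2026)]{PZ2026}
Proskurnikov, A.V., Zabarianska, I., 2026. Cycles of arbitrary period in multidimensional heterogeneous Hegselmann--Krause dynamics. arXiv:2611.21656.

\bibitem[Stockmeyer and Meyer(1973)]{SM1973}
Stockmeyer, L.J., Meyer, A.R., 1973. Word problems requiring exponential time. In: Proc. 5th ACM STOC, pp. 1--9.

\bibitem[Wedin and Hegarty(2015)]{WH2015}
Wedin, E., Hegarty, P., 2015. A quadratic lower bound for the convergence rate in the one-dimensional Hegselmann--Krause bounded confidence dynamics. Discrete Comput. Geom. 53, 478--486.

\end{thebibliography}

\end{document}
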